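# Limits of Iterative Bias Correction of the Cross-Validation Criterion in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara and Fujisawa combined the leave-one-out to leave-$k$-out cross-validation (CV) criteria into a criterion with bias $O(n^{-2k})$, assuming an expansion in powers of $1/n$. We determine how far such combinations can go in linear quantile regression with an intercept and $q\ge2$ coefficients, under continuous covariates, a smooth positive conditional density and moment conditions. Over this class, the order of their criterion is exactly $\min(2k,q+1)$. The best order among all nonrandom linear combinations of the same $k$ criteria depends on the arithmetic of the quantile level $\tau$. We find it exactly for the median. As $k$ grows, it is $2k/b+O(1)$ if $\tau$ is rational with denominator $b$. For irrational $\tau$, it is determined up to constant factors by the continued fraction of $\tau$ and is at most $4\sqrt k+2q$.

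AMS 2020 *subject classifications*: Primary 62E20; Secondary 62J05, 62F40.
*Key words*: Bernoulli polynomial, Bias correction, Continued fraction, Leave-$k$-out cross-validation, Lower bound, Quantile regression.

## 1. Introduction

Let $y_1,\dots,y_n$ be independent copies of $y=(z,x')'$, where $z$ is a response and $x=(1,w')'\in\mathbb R^q$, $q\ge2$. The true distribution $\varphi$ is unknown. For a given $\tau\in(0,1)$, we fit and assess a linear predictor by the discrepancy
$$\gamma(y|\theta)=(z-x'\theta)\bigl(\tau-1\{z<x'\theta\}\bigr).\tag{1.1}$$
Up to a constant, this is the Kullback–Leibler discrepancy of a candidate model with asymmetric Laplace errors. Its empirical minimizer $\hat\theta_m$ from $m$ observations is the regression quantile (Koenker & Bassett, 1978). We wish to estimate the risk $R_n$, where
$$R_m=E_\varphi[\rho(\hat\theta_m)],\qquad \rho(\theta)=E_\varphi[\gamma(y|\theta)].$$

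The leave-$j$-out criterion $\mathrm{CV}_j$ (Stone, 1974; Shao, 1993) is unbiased for $R_{n-j}$. Yanagihara and Fujisawa (2008) constructed a linear combination $\mathrm{CCV}_k$ of $\mathrm{CV}_1,\dots,\mathrm{CV}_k$ whose bias is $O(n^{-2k})$ whenever $R_{n-1}-R_n$ has an expansion in $n^{-2},n^{-3},\dots$. No derivative of the discrepancy is needed to compute it, which makes it attractive for (1.1). We ask what order it then has, and what order any choice of coefficients can have.

The intercept is known to give regression quantiles a lattice component. De Angelis, Hall and Young (1993) included this component in Edgeworth expansions for $L_1$ regression. Portnoy (2012) approximated the finite-sample density, and Mammen, Van Keilegom and Yu (2019) expanded moments. Terms of order $n^{-1}$ were studied by Giessing and He (2019) for the predictive risk and by Franguridi, Gafarov and Wüthrich (2020) for the estimator.

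The closest negative results concern the jackknife. In panel quantile regression, Arellano, Higgins and Weidner (2026) showed that the delete-one jackknife does not remove the leading bias, and Chiang and Wu (2026) pointed out that fractional ranks obstruct a higher-order jackknife. Jiao and Han (2020) gave lower bounds for the jackknife in the binomial model. To our knowledge, the best order over all linear combinations has not been determined for (1.1).

We show that the risk oscillates with the fractional part of $m\tau$, but only from the order $m^{-q-1}$ onward. We then identify the entire linear span of the possible risk expansions. This turns bias correction into an interpolation problem, from which both lower bounds and constructions follow.

Section 2 states the results. Section 3 works out a Gaussian example, and Section 4 discusses the scope of the results. Proofs are collected in the Appendix.

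## 2. Attainable Order of Bias-Corrected CV

### 2.1. Preliminary

Let $\mathcal P$ be the class of distributions satisfying the following condition. The conditional quantile need not be linear.

**Assumption.** The vector $w$ has a bounded density and finite moments of all orders, and $E_\varphi[z^2]<\infty$. The conditional distribution function $F(z|x)$ has a positive density $f(z|x)$ that is infinitely differentiable in $z$. The density and each of its $z$-derivatives are bounded in $(z,x)$.

The function $\rho$ then has a unique minimizer $\theta_0$. Write $\hat\theta_{[-\mathcal I]}$ for the estimator computed without the observations indexed by $\mathcal I$. Then
$$\mathrm{CV}_j=\frac1{j\binom nj}\sum_{|\mathcal I|=j}\sum_{i\in\mathcal I}\gamma(y_i|\hat\theta_{[-\mathcal I]}).$$

We consider criteria $\sum_{j=1}^kc_j\mathrm{CV}_j$ with nonrandom real weights $c_j=c_j(n)$. Put $c_0=-1$ and, for a sequence $g=(g_m)$, define
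$$\mathrm{Bias}_n[g]=\sum_{j=0}^kc_jg_{n-j}.$$
The bias of the criterion is $\mathrm{Bias}_n[R]$.

**Definition.** A criterion *has order* $\nu$ if its bias is $O(n^{-\nu})$ for each $\varphi\in\mathcal P$, with a constant that may depend on $\varphi$. For fixed $k$, let $\nu_k(\tau)$ be the supremum of the orders of all such criteria. The weights may depend on $n,k,q,\tau$ and may be of any size.

### 2.2. Basic Concept of the Lower Bounds

Let $B_a$ be the $a$th Bernoulli polynomial, and let $\{\xi\}$ be the fractional part of $\xi$. Let $\mathcal V$ be the space of finite linear combinations of the sequences
$$m^{-l}\quad(l\ge0),\qquad B_a(\{m\tau\})\,m^{-l}\quad(q\le a\le l,\ \ l\ge q+1).\tag{2.1}$$
The next theorem is proved in Appendices A.1 and A.2.

**Theorem 2.1.** *Fix $q\ge2$ and $\tau\in(0,1)$.*

(i) *For each $\varphi\in\mathcal P$, there are constants $r_l,r_{l,a}$ such that, for every $N$,*
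$$R_m=\sum_{l=0}^{N-1}\frac{r_l}{m^l}+\sum_{l=q+1}^{N-1}\sum_{a=q}^l\frac{r_{l,a}B_a(\{m\tau\})}{m^l}+O(m^{-N}).\tag{2.2}$$

(ii) *For every $g\in\mathcal V$ and every $N$, some finite linear combination of risk sequences of members of $\mathcal P$ equals $g_m+O(m^{-N})$. These members can be chosen to have bounded covariates and a linear conditional $\tau$-quantile.*

Part (i) lists the terms that a criterion may need to cancel. Part (ii) says that none of them can be ignored, even if the linear quantile model is correctly specified. To prove a lower bound, it therefore suffices to construct a sequence in $\mathcal V$, with controlled coefficients, that vanishes at $n-1,\dots,n-k$ and is not too small at $n$.

### 2.3. General Formula

Let $\nabla g_m=g_m-g_{m-1}$. The weights of $\mathrm{CCV}_k$ (Yanagihara & Fujisawa, 2008, Theorem 2.2) are those for which
$$\mathrm{Bias}_n[g]=n^{-k}\,\nabla^{k-1}\bigl[m^k(g_{m-1}-g_m)\bigr]_{m=n}.\tag{2.3}$$
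The following two theorems are proved in Appendix A.3.

**Theorem 2.2.** *For every $\tau$ and $k$, $\mathrm{CCV}_k$ has order $\nu=\min(2k,q+1)$, and its bias is not $o(n^{-\nu})$ for some $\varphi\in\mathcal P$. If $2k>q+1$, then for every $\varphi\in\mathcal P$,*
$$E_\varphi[\mathrm{CCV}_k]-R_n=-\frac1{n^{q+1}}\sum_{a=q}^{q+1}r_{q+1,a}\nabla^kB_a(\{n\tau\})+O(n^{-q-2}).\tag{2.4}$$

Other weights can pass the ceiling $q+1$, but they need more criteria.

**Theorem 2.3.** *Let $q\ge2$ and $k\ge1$.*

(i) *For the median,*
$$\nu_k(1/2)=\begin{cases}\min(2k,\ k+q/2)&(q\text{ even}),\\ \min\bigl(2k,\ 2\lfloor(2k+q+1)/4\rfloor\bigr)&(q\text{ odd}).\end{cases}$$

(ii) *If $\tau$ is rational with denominator $b$ in lowest terms, then*
$$2\lfloor k/b\rfloor\le\nu_k(\tau)\le2\lfloor k/b\rfloor+2q+b-2.$$

(iii) *Let $\tau$ be irrational, and let $1=d_0\le d_1<d_2<\cdots$ be the denominators of its continued fraction convergents. With $D_k=\max_i\min(d_i,k/d_i)$,*
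$$\lfloor D_k/4\rfloor\le\nu_k(\tau)\le4D_k+2q\le4\sqrt k+2q.$$

*The order in* (i) *and the lower bounds in* (ii) *and* (iii) *are attained with weights bounded in $n$.*

In particular, the fraction of the order $2k$ that can be recovered is Thomae's function:
$$\lim_{k\to\infty}\frac{\nu_k(\tau)}{2k}=\begin{cases}1/b&(\tau\text{ rational with denominator }b),\\0&(\tau\text{ irrational}).\end{cases}$$
If $\tau$ is irrational with bounded partial quotients, then $d_{i+1}/d_i$ is bounded, so $\nu_k(\tau)\asymp\sqrt k$.

### 2.4. Relation between the Weights and the Quantile Level

The weights in Theorem 2.3 depend on $\tau$, whereas those of $\mathrm{CCV}_k$ do not. The next theorem shows that this dependence is necessary, even if the number of criteria grows. It is proved in Appendix A.4.

**Theorem 2.4.** *Let $k=k_n=o(n)$. Suppose that the weights do not depend on $\tau$ and that $\sum_j|c_j|$ grows at most polynomially in $n$. Then the set of $\tau$ at which the criterion has an order exceeding $q+1$ is meagre, and so contains no interval. If $k$ is fixed, the growth condition is unnecessary, and this set also has Lebesgue measure zero.*

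## 3. Numerical Illustration

Take $q=2$ and $\tau=1/2$. Let $w$ be symmetric with variance 1 and fourth moment $\mu_4$. Let $z-x'\theta_0$ be independent of $w$ with symmetric density $f$, and suppose that the Assumption holds. Appendix A.1 shows that the first alternating term of $R_m$ is $(-1)^m\Lambda m^{-3}$, where
$$\Lambda=-\frac{(\mu_4-1)f''(0)}{64f(0)^4}.\tag{3.1}$$
If the covariate and the error are standard normal, then $\Lambda=(2\pi)^{3/2}/32\approx0.492$. For each $k\ge2$, (2.4) becomes
$$E_\varphi[\mathrm{CCV}_k]-R_n=(-1)^{n+1}\,2^k\,\frac{(2\pi)^{3/2}}{32\,n^3}+O(n^{-4}).$$
Thus, even for Gaussian data, each iteration after $\mathrm{CCV}_2$ doubles the leading bias.

In contrast, the criterion
$$\frac{(n-1)\mathrm{CV}_1+(n-2)\mathrm{CV}_2-(n-3)\mathrm{CV}_3}{n}$$
has the optimal order $\nu_3(1/2)=4$. It cancels $1$ and $m^{-1}$ exactly, and sends every other sequence in (2.1) to $O(n^{-4})$.

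TABLE 1. Order of $\mathrm{CCV}_k$ and best possible order for the median, from Theorems 2.2 and 2.3

| $q$ | Criterion | $k=1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| 2 | $\mathrm{CCV}_k$ | 2 | 3 | 3 | 3 | 3 | 3 |
| 2 | best | 2 | 3 | 4 | 5 | 6 | 7 |
| 3 | $\mathrm{CCV}_k$ | 2 | 4 | 4 | 4 | 4 | 4 |
| 3 | best | 2 | 4 | 4 | 6 | 6 | 8 |
| 6 | $\mathrm{CCV}_k$ | 2 | 4 | 6 | 7 | 7 | 7 |
| 6 | best | 2 | 4 | 6 | 7 | 8 | 9 |

## 4. Conclusion and Discussion

Although (1.1) is not differentiable, $\mathrm{CCV}_k$ keeps its full order on $\mathcal P$ as long as $2k\le q+1$. Yanagihara and Fujisawa left the choice of $k$ open. If it is judged by the order of the bias, the answer for this class is to stop at $k=\lceil(q+1)/2\rceil$. Further progress requires weights adapted to $\tau$. For $\tau=0.95$, each additional order then costs ten criteria on average as $k\to\infty$.

Our lower bounds concern nonrandom linear combinations of leave-$j$-out criteria. They do not cover procedures that reweight observations or alter $\tau$ when refitting. The constants in Theorem 2.3 (ii) and (iii) are not claimed to be sharp. We have not compared mean square errors or selection frequencies.

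## Appendix

### A.1. Asymptotic Expansion of $R_m$

Write $O(m^{-\infty})$ for a term that is $O(m^{-N})$ for every $N$. Write $[t^\alpha]$ for a Taylor coefficient at $t=0$. Throughout, $t=iu$ with $u\in\mathbb R^q$, and $\omega\in2\pi i\mathbb Z$. Put
$$h(s)=e^{(1-\tau)s}-e^{-\tau s},\qquad\text{so that}\qquad\frac{h(s)}{\omega+s}=\int_0^1e^{\omega a+(a-\tau)s}\,da.\tag{A.1}$$
Define
$$\Phi(t,\theta)=E\bigl[e^{t'x(1\{z<x'\theta\}-\tau)}\bigr]=E\bigl[e^{-\tau t'x}+F(x'\theta|x)h(t'x)\bigr],$$
$$M_\omega(t,\theta)=E\Bigl[xx'f(x'\theta|x)\frac{h(t'x)}{\omega+t'x}\Bigr],\qquad W_\xi=\sum_\omega e^{-\omega\xi}\det M_\omega .$$
Integration by parts in (A.1) shows that every derivative of $\det M_\omega$ is $O(|\omega|^{-q})$ on compact sets. Since $q\ge2$, the function $W_\xi$ is smooth in $(u,\theta)$, with bounds uniform in $\xi$.

Let
$$G=\partial_\theta\rho=\partial_t\Phi(0,\theta),\qquad H=\partial_\theta G,\qquad\Sigma=\partial_t^2\Phi(0,\theta).$$
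The matrices $H$ and $\Sigma$ are positive definite. Let $\chi=\chi_1(u)\chi_2(\theta)$ be a smooth cutoff with small support that equals 1 near $(0,\theta_0)$. For a smooth function $A$, put
$$I_m[A]=\frac{m!}{(m-q)!\,(2\pi)^q}\iint\chi A\,\Phi^{m-q}\,du\,d\theta,\qquad J[A]=\frac{\lambda^q}{(2\pi)^q}\iint\chi A\,e^{\lambda(\Phi-1)}\,du\,d\theta .$$

**Lemma A.1.** *For $\varphi\in\mathcal P$, we have $R_m=I_m[\rho W_{m\tau}]+O(m^{-\infty})$.*

**Proof.** We first compute the density of $\hat\theta_m$. As in Portnoy (2012), we start from the Koenker–Bassett description and use the Cauchy–Binet identity.

Some minimizer interpolates $q$ observations (Koenker & Bassett, 1978). Given $X=(x_1,\dots,x_q)$, the fit through the first $q$ observations has density $|\det X|\prod_{i\le q}f(x_i'\theta|x_i)$. By the subgradient condition, this fit is a minimizer if and only if $-S\in Z$, where
$$S=\sum_{j>q}x_j(1\{z_j<x_j'\theta\}-\tau),\qquad Z=\Bigl\{\sum_{i\le q}(a_i-\tau)x_i:\ a\in[0,1]^q\Bigr\}.$$
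It is the only minimizer if $-S$ is interior to $Z$. For $m>q$, the vector $-S$ has a density on the hyperplanes $s_1\in(m-q)\tau+\mathbb Z$. No facet of $Z$ is parallel to them. Hence the minimizer is almost surely unique.

Let $\mathcal U=[-\pi,\pi]\times\mathbb R^{q-1}$. Split $\Phi$ according to the sign of $z-x'\theta$. In $(u_2,\dots,u_q)$, each part is a rescaled Fourier transform of a function bounded by the density of $w$. Plancherel's theorem gives $\int_{\mathcal U}|\Phi|^2du\le C$, so Fourier inversion applies to $S$ for $m\ge q+2$.

The integral of $e^{t's}$ over the slice $Z\cap\{s_1=b-q\tau\}$ is $|\det X|$ times the value at $b$ of the convolution of the $q$ functions
$$a\mapsto1_{[0,1]}(a)\,e^{(a-\tau)t'x_i}.$$
This convolution is continuous, and its sum over $b\in m\tau+\mathbb Z$ has modulus at most 1. By Poisson summation and (A.1), that sum is
$$\sum_\omega e^{-\omega m\tau}\prod_{i\le q}\frac{h(t'x_i)}{\omega+t'x_i}.$$
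Now use the identity $E[(\det X)^2\prod_ig(x_i)]=q!\det E[xx'g(x)]$ and sum over the $\binom mq$ subsets. We obtain $|W_\xi|\le\det H$, and the density of $\hat\theta_m$ is
$$\frac{m!}{(m-q)!\,(2\pi)^q}\int_{\mathcal U}\Phi^{m-q}\,W_{m\tau}\,du.\tag{A.2}$$

On $\mathcal U$, we have $|\Phi|=1$ only at $u=0$. Also, $\Phi\to0$ as $|u|\to\infty$, uniformly for bounded $\theta$, by the Riemann–Lebesgue lemma. Thus inserting $\chi_1$ in (A.2) causes an exponentially small error on the support of $\chi_2$.

It remains to insert $\chi_2$. The discrepancy is convex and $|x|$-Lipschitz in $\theta$. Apply Rosenthal's inequality to its increments from $\theta_0$ to a fine finite net of the sphere $|\theta-\theta_0|=\delta$, and to $\sum|x_i|$. Convexity then gives $P(|\hat\theta_m-\theta_0|>\delta)=O(m^{-\infty})$.

For a unit vector $a$, $r\ge1$ and $\varepsilon<1/2$, the bounded density of $w$ gives
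$$P(|a'x|\le\varepsilon)\le P(|w|>r)+Cr^{q-1}\varepsilon .$$
Indeed, if this event meets $\{|w|\le r\}$, then $|(a_2,\dots,a_q)|\ge1/(4r)$, so it is a slab of width at most $8r\varepsilon$. Take $r=\varepsilon^{-1/q}$ and consider the distance of each row from the span of the others. It follows that a block of $q$ design rows has least singular value at most $\varepsilon$ with probability $O(\varepsilon^{1/q})$.

Using $7q$ disjoint blocks, the least singular value $\sigma_m$ of the design satisfies $E[\sigma_m^{-6}]\le C$ for $m\ge7q^2$. Comparison with $\theta=0$ gives $\sigma_m|\hat\theta_m|\le C\sum|z_i|$. By Hölder's inequality, the $L^{3/2}$ norm of $\hat\theta_m$ is $O(m)$. Since $\rho(\theta)\le C(1+|\theta|)$, a second application of Hölder's inequality finishes the proof. □

We next prove the form of the stationary phase expansion that we need.

**Lemma A.2.** *Let $\kappa(t,\theta)$ be smooth, vanish to second order at $t=0$, and satisfy $\operatorname{Re}\kappa\le-c|u|^2$ on the support of $\chi$. Use $v=G(\theta)$ as a coordinate. As $\lambda\to\infty$,*
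$$\frac{\lambda^q}{(2\pi)^q}\iint\chi A\,e^{\lambda(t'G+\kappa)}du\,d\theta\ \sim\ \sum_{j\ge0}\sum_\alpha\frac{\lambda^{j-|\alpha|}}{j!}\,(-\partial_v)^\alpha[t^\alpha]\frac{A\kappa^j}{\det H}\bigg|_{v=0}.\tag{A.3}$$
*The expansion is uniform over families with common bounds on derivatives, on $H^{-1}$ and on $1/c$.*

**Proof.** Each $v$-derivative of $\lambda\kappa$ is $O(\lambda|u|^2)$. Hence all $v$-derivatives of $e^{\lambda\kappa}$ are bounded. Repeated integration by parts in $v$ shows that the region $|u|\ge\lambda^{-3/4}$ contributes $O(\lambda^{-\infty})$.

On the remaining region, $\lambda\kappa=O(\lambda^{-1/2})$. Expand $e^{\lambda\kappa}$, and then expand in $t$. Up to an error of any prescribed order, this leaves finitely many terms $\lambda^jt^\alpha g(v)e^{\lambda t'v}$ with $g\in C_c^\infty$. Their $u$-integrals extend to $\mathbb R^q$ with error $O(\lambda^{-\infty})$. Fourier inversion gives (A.3). □

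Since $\kappa=O(|t|^2)$, a Taylor term of $A$ of degree $d$ in $t$ contributes only to powers $\lambda^{-l}$ with $l\ge d+j$.

Lemma A.2 applies to both phases $\Phi-1$ and $\log\Phi$. Thus $J[A]$ and $I_m[A]$ both have expansions. Moreover, $J[A]$ is the mean of $I_m[A]1\{m\ge q\}$ when $m$ is Poisson with mean $\lambda$. The corresponding mean of $m!/(m+l)!$ is $\lambda^{-l}+O(\lambda^{-\infty})$. Uniqueness of expansions therefore gives
$$J[A]\sim\sum_l\beta_l\lambda^{-l}\quad\Longrightarrow\quad I_m[A]\sim\sum_l\beta_l\frac{m!}{(m+l)!}.\tag{A.4}$$

For $\omega\ne0$, we have $h(s)/(\omega+s)=h(s)\sum_j(-s)^j\omega^{-j-1}$, with $h(s)=s+O(s^2)$. So $[t^\alpha]\det M_\omega$ is a linear combination of the $\omega^{-a}$ with $q\le a\le|\alpha|$. This $q$-fold zero at nonzero lattice frequencies is the mechanism of the Strang–Fix (1973) conditions for splines. Consequently, there are real constants such that
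$$J[\rho\det M_0]\sim\sum_{l\ge0}\beta_{l,0}\lambda^{-l},\qquad J[\rho\det M_\omega]\sim\sum_{l\ge q}\sum_{a=q}^l\beta_{l,a}\,\omega^{-a}\lambda^{-l}\quad(\omega\ne0).\tag{A.5}$$

One more order cancels because the same discrepancy is used for fitting and for assessment. Let $e_i$ denote the unit vectors, and put $T=E[xx'f(x'\theta|x)\,t'x]$.

**Lemma A.3.** *We have $\beta_{q,q}=0$ and*
$$\beta_{q+1,q}=\sum_{|\alpha|=q}(-\partial_v)^\alpha[t^\alpha]\frac{t'\Sigma\operatorname{adj}(T)e_1}{\det H}\bigg|_{v=0}.\tag{A.6}$$

**Proof.** Let $\omega\ne0$ and $C=\operatorname{adj}(M_\omega)e_1$. The matrix $M_\omega$ is a Jacobian with respect to $\theta$, and also a Jacobian with respect to $t$. To see this, take a primitive of the relevant scalar factor inside the expectation. The rows of the cofactor matrix of a Jacobian are divergence-free (Piola's identity). Hence
$$\operatorname{div}_\theta C=\operatorname{div}_tC=0.$$

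Since $x'e_1=1$, we have $\partial_\theta\Phi=M_\omega(\omega e_1+t)$, and so $C'\partial_\theta\Phi=(\omega+t_1)\det M_\omega$. Integrate by parts, first in $\theta$ and then in $t$. Derivatives of $\chi$ are negligible by Lemma A.2. Up to $O(\lambda^{-\infty})$,
$$J[\rho\det M_\omega]=-\frac1\lambda J\Bigl[\frac{G'C}{\omega+t_1}\Bigr]=\frac1\lambda J\Bigl[\frac{(\partial_t\Phi-G)'C}{\omega+t_1}\Bigr]-\frac1{\lambda^2}J\Bigl[\frac{C_1}{(\omega+t_1)^2}\Bigr].$$
Here $C=\omega^{1-q}\operatorname{adj}(T)e_1+O(|t|^q)$ and $\partial_t\Phi-G=\Sigma t+O(|t|^2)$. Both terms on the right are therefore $O(\lambda^{-q-1})$. Their leading coefficients are multiples of $\omega^{-q}$ and $\omega^{-q-1}$, respectively. Applying (A.3) to the first gives (A.6). □

**Proof of Theorem 2.1 (i).** For $a\ge2$,
$$\sum_{\omega\ne0}e^{-\omega\xi}\omega^{-a}=\frac{(-1)^{a+1}}{a!}B_a(\{\xi\}).$$
The expansion of $I_m[\rho W_\xi]$ is uniform in $\xi$. Lemma A.1, (A.4) and (A.5) thus give
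$$R_m\sim\sum_{l\ge0}\Bigl(\beta_{l,0}+\sum_{a=q}^l\frac{(-1)^{a+1}}{a!}\beta_{l,a}B_a(\{m\tau\})\Bigr)\frac{m!}{(m+l)!}.\tag{A.7}$$
Expand $m!/(m+l)!$ in powers of $1/m$ and use $\beta_{q,q}=0$. □

**Proof of (3.1).** By equivariance, take $\theta_0=0$. Put $n_j=E[w^jf(\theta_1+\theta_2w)]$. Then $\Sigma$ is one quarter of the identity, $\det H=n_0n_2-n_1^2$, and
$$t'\operatorname{adj}(T)e_1=n_2(t_1^2-t_2^2)+(n_3-n_1)t_1t_2 .$$
Up to $O(|\theta|^3)$,
$$v=f(0)\theta,\quad n_0=f(0)+\tfrac12f''(0)|\theta|^2,\quad n_1=f''(0)\theta_1\theta_2,\quad n_3=\mu_4f''(0)\theta_1\theta_2 .$$
Since $n_2/\det H=1/n_0+O(|\theta|^4)$, the contributions of $t_1^2$ and $t_2^2$ to (A.6) cancel. Hence $\beta_{3,2}=(\mu_4-1)f''(0)/\bigl(4f(0)^4\bigr)$. Substitute $B_2(\{m/2\})=1/24+(-1)^m/8$ and $B_3(\{m/2\})=0$ into (A.7). □

### A.2. Proof of Theorem 2.1 (ii)

Fix $N$ and drop all powers $\lambda^{-l}$ with $l\ge N$. Regard the two series in (A.5) as one vector. We call the series for $\omega=0$ its *plain part*, and the series for $\omega\ne0$ its *periodic part*.

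Let $\mathcal S$ be the span of these vectors over those $\varphi\in\mathcal P$ for which $w$ is bounded and $F(0|x)=\tau$ for all $x$. For such $\varphi$, we have $\theta_0=0$. The space $\mathcal S$ is finite-dimensional and hence closed.

Introduce the variables $s_i=h(t_i)$, and write $\partial_i=\partial/\partial s_i$. Put
$$h_0(s)=e^{-\tau s}+\tau h(s)-1=cs^2+O(s^3),\qquad c=\tau(1-\tau)/2 .$$
For $\pi,\zeta\in\mathbb R^q$ with $\sum\pi_i=\sum\zeta_i=1$, define the following power series in $s$:
$$D=\prod_i\frac{e^{\lambda\pi_ih_0(t_i)}}{h'(t_i)},\qquad K=\frac{h(t'\zeta)}{\omega+t'\zeta},$$
$$V=D\prod_j\frac{s_j}{\omega+t_j},\qquad U_i=DK\prod_{j\ne i}\frac{s_j}{\omega+t_j},\qquad Y=V-\sum_is_i\partial_iU_i .$$
Let $[\,\cdot\,]_d$ denote the homogeneous part of degree $d$ in $s$.

**Lemma A.4.** *The space $\mathcal S$ contains the vector with plain part 1 and periodic part 0. It also contains $\lambda^{-d}[Y]_d(\sigma)$ for all $d\ge2$, all $\sigma\in\mathbb R^q$, and all $\pi,\zeta$ as above.*

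**Proof.** By (A.3), the vector (A.5) is a continuous function of $\rho(0)$, $H(0)^{-1}$, and finitely many moments $E[x^\alpha]$ and $E[x^\alpha f^{(j)}(0|x)]$. The integral $J$ is also defined for a design with finitely many atoms spanning $\mathbb R^q$. Spread each atom over a shrinking ball in $w$, keeping its conditional law. By closedness, the vector of the atomic design belongs to $\mathcal S$.

Changing the tails of $z$ changes $\rho(0)$ but none of the other quantities. Hence $\mathcal S$ contains the vector of $J[\det M_\omega]$, and we may replace $\rho$ by $\rho-\rho(0)$.

*A base design.* Take $q$ linearly independent atoms with probabilities $\pi_i>0$. Let the conditional density at the $i$th atom equal a constant $f_i>0$ near zero. A linear change of $x$, with the dual change of $t$ and $\theta$, preserves $\det M_\omega\,du\,d\theta$. We may therefore take the atoms to be $e_1,\dots,e_q$. Design points are then the vectors whose coordinates sum to 1.

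Put $H_i=\pi_if_i$, so that $v_i=H_i\theta_i$. Locally,
$$\Phi-1=\sum_i\bigl(\pi_ih_0(t_i)+v_ih(t_i)\bigr),\qquad\rho=\sum_i\frac{v_i^2}{2H_i},\qquad M_\omega=\operatorname{diag}\Bigl(\frac{H_is_i}{\omega+t_i}\Bigr).$$
For a polynomial $P$, formula (A.3) becomes
$$J[P(v)A(t)]\sim\frac{P(-\partial_s/\lambda)(AD)|_{s=0}}{H_1\cdots H_q}.\tag{A.8}$$
To check this in one coordinate, take $P=v^\alpha$ and $\tilde A=Ae^{\lambda\pi h_0}$. Apart from the factor $1/H$, the right side of (A.3) is
$$\frac{\alpha!}{(-\lambda)^\alpha}\sum_j\binom{\alpha+j}j\operatorname{Res}_{t=0}\frac{\tilde A\,(t-h)^j}{t^{\alpha+j+1}}=\frac{\alpha!}{(-\lambda)^\alpha}\operatorname{Res}_{t=0}\frac{\tilde A}{h^{\alpha+1}}=\frac{\alpha!}{(-\lambda)^\alpha}[s^\alpha]\frac{\tilde A}{h'} .$$
The same calculation applies to each coordinate in turn. In particular, $J[\det M_\omega]\sim V(0)$, which is 1 for $\omega=0$ and 0 otherwise. This proves the first assertion.

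*An additional atom.* Mix the base design with an atom of mass $\varepsilon$ at $\zeta$, where all $\zeta_i>0$. Put $g(z)=z^d/d!$, and use dots for its derivatives. At the new atom, consider two conditional distribution functions, equal near zero to $\tau+z+\dot g(z)$ and to $\tau+z$.

In both cases, Lemma A.2 applies to $\partial_\varepsilon J[\rho\det M_\omega]$ uniformly in $\varepsilon$. The expansions can therefore be differentiated at $\varepsilon=0$, and the derivatives lie in $\mathcal S$. Their difference is the expansion of
$$J\bigl[\delta\rho\det M_\omega+\rho\,\delta(\det M_\omega)+\lambda\rho\det M_\omega\,\delta\Phi\bigr]\tag{A.9}$$
at the base design. With $\sigma_i=\zeta_i/H_i$, the variations are
$$\delta\rho=g(\sigma'v),\qquad\delta\Phi=\dot g(\sigma'v)h(t'\zeta),\qquad\delta M_\omega=\ddot g(\sigma'v)K\zeta\zeta' .$$

Note that $h(t'\zeta)=K\sum_j\zeta_j(\omega+t_j)$. After multiplication by $D/\prod H_i$, the three terms in (A.9) become
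$$gV,\qquad\rho\,\ddot g\sum_j\zeta_j\sigma_jU_j,\qquad\lambda\rho\,\dot g\sum_j\zeta_js_jU_j .$$
By (A.8), the expansion of (A.9) is
$$(-\lambda)^{-d}\Bigl([V]_d+\sum_{i,j}\frac{\zeta_j}{2H_i}\bigl(\sigma_j[\partial_i^2U_j]_{d-2}-[\partial_i^2(s_jU_j)]_{d-1}\bigr)\Bigr)(\sigma).$$
Since $\partial_i^2(s_jU_j)=s_j\partial_i^2U_j+2\delta_{ij}\partial_iU_i$, this equals $(-\lambda)^{-d}[Y]_d(\sigma)$.

By choosing the $f_i$, we can vary $\sigma$ over the positive orthant independently of $\pi$ and $\zeta$. The expression is polynomial in $(\sigma,\pi,\zeta)$, so the positivity restrictions can be removed. □

**Lemma A.5.** *The space $\mathcal S$ contains every vector of the form* (A.5) *with $\beta_{q,q}=0$.*

**Proof.** Take $\pi=(1-\pi_2,\pi_2,0,\dots,0)'$ and $\zeta=(1-\zeta_2,\zeta_2,0,\dots,0)'$. By Lemma A.4, every coefficient of $\lambda^{-d}[Y]_d(\sigma)$, as a polynomial in $(\pi_2,\zeta_2)$, belongs to $\mathcal S$. For $\omega\ne0$,
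$$Y=V-s_1\cdots s_q\sum_i\frac{\partial_i(DK)}{\prod_{j\ne i}(\omega+t_j)},\tag{A.10}$$
which is divisible by $s_1\cdots s_q$.

*Plain terms.* Take $\sigma=\zeta=e_2$. The periodic part vanishes because $q\ge2$. For $\omega=0$, we have $Y=V-s_2\partial_2V$ on the $s_2$-axis. With $d=2b$ and $b\ge1$, the coefficient of $\pi_2^b$ is $(1-2b)c^b\lambda^{-b}/b!$. Hence $\mathcal S$ contains every vector whose periodic part is zero. We ignore plain parts from now on.

*Terms with $a<l$.* Write $K=\sum_{r\ge1}K_r(t'\zeta)^r$. Here $K_r$ is a polynomial in $1/\omega$ of exact degree $r$ with no constant term. Let $b,r\ge1$. The lowest homogeneous part of the coefficient of $\pi_2^b\zeta_2^r$ in $DK$ is
$$K_r\frac{(c\lambda)^b}{b!}(s_2-s_1)^{r+b}(s_1+s_2)^b .$$
The series $V$ does not involve $\zeta$. By (A.10), the lowest part of the same coefficient in $Y$ is
$$-2b\,\omega^{1-q}K_r\frac{(c\lambda)^b}{b!}\,s_1\cdots s_q\,(s_2-s_1)^{r+b}(s_1+s_2)^{b-1}.$$
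It has degree $q+r+2b-1$. Therefore $\omega^{1-q}K_r\lambda^{-(q+r+b-1)}\in\mathcal S$. Fix $l$ and take $r=1,\dots,l-q$ in turn, with $b=l-q-r+1$. This gives $\omega^{-a}\lambda^{-l}\in\mathcal S$ for $q\le a<l$.

*Terms with $a=l$.* A term of $Y$ containing $\omega^{-a}\lambda^b$ has degree at least $a+2b$. So the only term of $\lambda^{-d}[Y]_d$ not yet accounted for is $\omega^{-d}\lambda^{-d}$. Its coefficient is found by replacing $h(t)$ by $t$ and $D$ by 1. This turns $Y$ into
$$\frac{s'\zeta}{\omega+s'\zeta}\prod_i\frac{s_i}{\omega+s_i},$$
whose part of degree $d$ is nonzero for every $d\ge q+1$. □

**Proof of Theorem 2.1 (ii).** Combine Lemma A.5 with (A.7). The change from $m!/(m+l)!$ to $m^{-l}$ is triangular with unit diagonal, and the index set in (2.1) is closed under increasing $l$. □

### A.3. Proofs of Theorems 2.2 and 2.3

**Lemma A.6.** *Let $\nu\ge0$. Suppose either that $k$ is fixed, or that $k\le n/2$ and $\|c\|=\sum|c_j|$ grows at most polynomially. Then the criterion has order $\nu$ if and only if $\mathrm{Bias}_n[g]=O(n^{-\nu})$ for every $g\in\mathcal V$. For fixed $k$, either property implies $\|c\|=O(n^{2k})$.*

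**Proof.** If $\|c\|$ grows at most polynomially, apply Theorem 2.1 with large $N$.

Now let $k$ be fixed. Either property gives $\mathrm{Bias}_n[m^{-l}]=O(1+\|c\|n^{-2k-1})$ for $0\le l\le k$. The Lagrange polynomials for the nodes $1/n,\dots,1/(n-k)$ have coefficients $O(n^{2k})$. Hence $\|c\|=O(n^{2k}+\|c\|/n)$, and so $\|c\|=O(n^{2k})$. □

**Proof of Theorem 2.2.** For $g_m=m^{-l}$, the bracket in (2.3) is a polynomial of degree at most $k-2$ plus a rational function of size $O(1/m)$. Thus $\mathrm{Bias}_n[g]=O(n^{-2k})$. For $l=k$, the bracket is $k/m+O(m^{-2})$, so $n^{2k}\mathrm{Bias}_n[g]\to(-1)^{k-1}k!$.

Next, $c_j=(-1)^{j+1}\binom kj+O(1/n)$. Therefore
$$\mathrm{Bias}_n\bigl[B_a(\{m\tau\})m^{-l}\bigr]=-n^{-l}\nabla^kB_a(\{n\tau\})+O(n^{-l-1}).$$
Together with Theorem 2.1 (i), this gives the stated order and (2.4).

Let $a$ be the even member of $\{q,q+1\}$. The Fourier coefficients of $B_a$ at nonzero frequencies are real, nonzero and of one sign. So the Cesàro mean of $e^{-2\pi in\tau}\nabla^kB_a(\{n\tau\})$ tends to a nonzero multiple of $(1-e^{-2\pi i\tau})^k$. In particular, $\nabla^kB_a(\{n\tau\})$ does not tend to zero.

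Thus some $g\in\mathcal V$ has $\mathrm{Bias}_n[g]\ne o(n^{-\nu})$. The weights are bounded, so Theorem 2.1 (ii) gives the same conclusion for some risk sequence. □

**Proof of Theorem 2.3 (i).** For even $a\ge2$, we have $B_a(0)\ne B_a(1/2)$. Hence $\mathcal V$ is spanned by $m^{-l}$ and $(-1)^mm^{-q-1-l}$, $l\ge0$.

Put $\eta=n^2(1/m-1/n)$. For $i\ge0$, define the test sequences
$$\eta^i\quad\text{of grade }2i,\qquad(-1)^{n-m}(n/m)^{q+1}\eta^i\quad\text{of grade }q+1+2i .$$
List them by nondecreasing grade. The grade $\nu^*$ of the $(k+1)$th is the value claimed in the theorem.

At $m=n-j$, the test sequences converge to $j^i$ and $(-1)^jj^i$ as $n\to\infty$. The first $s$ of these limits form a basis for the solutions of a linear recurrence of order $s$ with roots $\pm1$. Their values at any $s$ consecutive integers therefore form a nonsingular matrix.

For large $n$, we can thus choose bounded $c_1,\dots,c_k$ such that $\mathrm{Bias}_n$ annihilates the first $k$ test sequences. Since $1/m=1/n+\eta/n^2$, each member of $\mathcal V$ is a finite combination of test sequences in which a sequence of grade $e$ has coefficient $O(n^{-e})$. By Lemma A.6, these weights have order $\nu^*$.

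Conversely, a test sequence of grade $e$ is a combination of fixed members of $\mathcal V$ with coefficients $O(n^e)$. If a criterion had order above $\nu^*$, then $\mathrm{Bias}_n$ would tend to zero on the first $k+1$ test sequences. Nonsingularity would force $(c_0,\dots,c_k)\to0$, contradicting $c_0=-1$. □

For the remaining parts, note that a polynomial $P=\sum_ap_aB_a$ has $a!\,p_a=P^{(a-1)}(1)-P^{(a-1)}(0)$ for $a\ge1$. Consequently,
$$P(\{m\tau\})m^{-l}\in\mathcal V\quad\text{if }\deg P\le l\text{ and }\xi^q(1-\xi)^q\text{ divides }P(\xi).\tag{A.11}$$

**Proof of Theorem 2.3 (ii).** Let $s=\lfloor k/b\rfloor$. The fractional part $\{m\tau\}$ is constant on $m=n,n-b,\dots,n-sb$. Lagrange extrapolation in $1/m$ from the last $s$ of these points has bounded weights. Its error on each $m^{-l}$ is $O(n^{-2s})$. This proves the lower bound on $\nu_k$.

For the upper bound, choose $Q$ of degree at most $b-2$ such that $P(\xi)=1-\xi^q(1-\xi)^qQ(\xi)$ vanishes at $1/b,\dots,(b-1)/b$. For $n$ divisible by $b$, put
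$$g_m=\frac{P(\{m\tau\})}{m^{2q+b-2}}\prod_{j=1}^s\Bigl(\frac1m-\frac1{n-jb}\Bigr).$$
By (A.11), this is a combination of fixed members of $\mathcal V$ with bounded coefficients. It vanishes at $n-1,\dots,n-k$. Hence $|\mathrm{Bias}_n[g]|=|g_n|\asymp n^{-(2q+b-2+2s)}$, and Lemma A.6 gives the bound. □

**Proof of Theorem 2.3 (iii).** The convergents $p_i/d_i$ satisfy $|d_i\tau-p_i|<1/d_{i+1}$ and $p_id_{i-1}-p_{i-1}d_i=\pm1$ (Khinchin, 1964).

*Construction.* We may assume $D_k\ge4$. Choose $i$ attaining $D_k$, and put $d=d_i$ and $L=\lfloor D_k/4\rfloor-1$.

Modulo 1, the numbers $m\tau$ with $n-d\le m<n$ lie within $1/d$ of distinct points of a grid of spacing $1/d$. So some such $m_0$ satisfies $|\{m_0\tau\}-1/2|<3/(2d)$. Consider the integers
$$m=m_0-sd_i-s'd_{i-1},\qquad s,s'\in\mathbb Z_{\ge0},\quad s+s'\le L .$$
They lie in $[n-k,n-1]$ because $(L+1)d\le k$. Since $(L+3/2)/d<1/2$, they satisfy
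$$\lfloor m\tau\rfloor=\lfloor m_0\tau\rfloor-sp_i-s'p_{i-1}.$$
Thus the points $(m,\lfloor m\tau\rfloor)$ form a nonsingular affine image of a triangular grid. Any bivariate polynomial of degree at most $L$ is determined by its values there.

Let $\ell_j$ be the resulting weights for evaluation at $(n,\lfloor n\tau\rfloor)$, indexed by $j=n-m$. They are bounded, because this point has bounded coordinates $(s,s')$. Set $c_j=\ell_j(1-j/n)^L$.

If $g$ is a sequence in (2.1) with $l\le L$, then $m^Lg_m$ is a polynomial of degree at most $L$ in $(m,\lfloor m\tau\rfloor)$. Hence $\mathrm{Bias}_n[g]=0$. The other sequences contribute $O(n^{-L-1})$. The criterion therefore has order $\lfloor D_k/4\rfloor$.

*Upper bound.* Choose $i$ with $d_i\le\sqrt k<d_{i+1}$. Put $d=d_i$ and $\delta=d\tau-p_i$. The function
$$\ell(m)=d\{m\tau\}-m\delta=mp_i-d\lfloor m\tau\rfloor$$
takes integer values. On $[n-k,n]$, they lie in an interval of length at most $d+k|\delta|\le2D_k$.

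If $m<n$ and $\ell(m)=\ell(n)$, then $m=n-sd$ and $\{m\tau\}=\{n\tau\}-s\delta$ for some integer $s\ge1$. Restrict $n$ so that $\{n\tau\}$ (if $\delta>0$) or $1-\{n\tau\}$ (if $\delta<0$) lies in $(|\delta|/3,2|\delta|/3)$. Infinitely many $n$ qualify, and for them no such $m$ exists.

The set $\mathcal A=\{\ell(n-j):1\le j\le k\}$ then omits $\ell(n)$. It has at most $2D_k$ elements, each of size $O(n)$. Put
$$g_m=\frac{\{m\tau\}^q(1-\{m\tau\})^q}{m^{2q}}\prod_{a\in\mathcal A}\frac{\ell(m)-a}m .$$
This sequence vanishes at $n-1,\dots,n-k$, and $|g_n|\ge C^{-1}n^{-2q-2D_k}$. By (A.11), it is a combination of finitely many fixed members of $\mathcal V$ with coefficients $O(n^{2D_k})$. For a criterion of order $\nu$, Lemma A.6 gives $|g_n|=O(n^{2D_k-\nu})$. Hence $\nu\le4D_k+2q$. □

### A.4. Proof of Theorem 2.4

For fixed $k$, Lemma A.6 supplies the growth condition unless the set in question is empty. Put $\tilde c_j=c_j(1-j/n)^{-q-1}$, and define
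$$F_n(\tau)=\sum_{j=0}^k\tilde c_jB_q(\{(n-j)\tau\}),\qquad C_n(X)=\sum_{j=0}^k\tilde c_jX^j .$$
By Lemma A.6, an order above $q+1$ at $\tau$ implies $F_n(\tau)=O(n^{-\delta})$ for some $\delta>0$. Such $\tau$ are covered by countably many closed sets, on each of which $F_n\to0$ uniformly. Let $\mathcal E$ be one of these sets.

Suppose that $\mathcal E$ contains an interval $I$, and let $I'$ be its middle third. The Fourier series of $B_q$ gives
$$F_n(\tau)=-q!\sum_{L\ne0}(2\pi iL)^{-q}e^{2\pi iLn\tau}C_n(e^{-2\pi iL\tau}).$$
Fix an integer $L\ge1/|I'|$. Choose a Schwartz function $\psi$ whose Fourier transform is 1 on $[L-1/4,L+1/4]$ and 0 outside $[L-1/2,L+1/2]$. Since $k=o(n)$, convolution with $n\psi(n\,\cdot)$ extracts exactly the $L$th term for large $n$.

On $I'$, this convolution is bounded by $\|\psi\|_1\sup_I|F_n|+O(n^{-\infty})$, by the growth condition. It thus tends to zero. As $\tau$ runs over $I'$, the point $e^{-2\pi iL\tau}$ covers the unit circle. So $C_n\to0$ uniformly on the circle, contradicting $C_n(0)=-1$. Each $\mathcal E$ is therefore nowhere dense.

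Finally, let $k$ be fixed. Along a subsequence, $\tilde c/\|\tilde c\|\to c^*\ne0$. The Fourier series and the Riemann–Lebesgue lemma give, along this subsequence,
$$\frac1{\|\tilde c\|^2}\int_{\mathcal E}F_n^2\,d\tau\ \longrightarrow\ \sum_{L\ne0}\frac{(q!)^2}{(2\pi L)^{2q}}\int_{\mathcal E}\Bigl|\sum_jc_j^*e^{-2\pi iLj\tau}\Bigr|^2d\tau .$$
The left side tends to zero because $\|\tilde c\|\ge1$. A nonzero trigonometric polynomial has finitely many zeros in $[0,1]$, so $\mathcal E$ has measure zero. □
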